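\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\lik}{\mathsf L}
\newcommand{\mC}{\mathcal C}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\mG}{\mathcal G}
\newcommand{\mM}{\mathcal M}
\newcommand{\mN}{\mathcal N}
\newcommand{\mV}{\mathcal V}
\newcommand{\mW}{\mathcal W}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\takeaway}[1]{\begin{quote}\underline{Takeaway}: #1\end{quote}}

\title{Screening in Deep Weakly Nonlinear Networks:\\ Bayesian Interpolation Beyond First Order}
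\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hanin and Zlokapa computed, at a physics level of rigor and to first order in $1/N$, the evidence and posterior of a network of depth $L$ and width $N$ with activation $t+\psi t^3/3L$, trained on $P$ examples. We resum their expansion in the zero-temperature regime. Our formulas are in closed form, allow a nearly singular Gram matrix $K$, and are proved for the finite network as $L,N,P$ grow together.
\begin{itemize}
\item For general inputs and small $LP/N$, the sample covariance in their data-dependent kernel is replaced by an explicit screened covariance. Their formula is the first term of a geometric series.
\item For inputs with covariance spectrum $j^{-\alpha}$, $1<\alpha<2$, the parameter of this series is $L\tr(K^{-1})/N\asymp LP^\alpha/N$. The first-order evidence is accurate if and only if this parameter tends to zero. In particular it is not accurate when $LP/N$ is a small constant.
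\item For every $\alpha>1$ and every fixed $\lambda=LP/N>0$, screening is complete. The log evidence exceeds its kernel value by $\lambda P/4+o(P)$. The predictive posterior is asymptotically Gaussian, with the kernel mean and $e^{-\lambda}$ times the kernel variance.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}
Large neural networks are often trained until they fit their data exactly, and real data have a few strong directions and many weak ones. A theory of this situation must let depth, width and sample size grow together, and it must tolerate a Gram matrix that is close to singular.

Hanin and Zlokapa \cite{HZ24,HZ26} introduced a nonlinear model in which such a theory can be attempted. With $\bar x=x/\sqrt{N_0}$ for $x\in\R^{N_0}$, it is
\begin{equation}\label{eq:net}
h_0=\bar x,\qquad h_\ell=N^{-1/2}\phi(W_\ell h_{\ell-1})\in\R^N,\qquad f(x)=w\cdot h_L,\qquad \phi(t)=t+\frac{\psi}{3L}t^3.
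\end{equation}
The prior on the weights is Gaussian and the loss is quadratic. They found the evidence and predictive posterior to first order in $1/N$, and listed the resummation of the series as an open problem. In this article we solve that problem for interpolation of labels that are well aligned with the inputs. On power law data, the main example of \cite{HZ24}, the higher orders change the conclusion.

\subsection{Informal Overview of Results}
At infinite width, inference with \eqref{eq:net} is kernel regression with the features
\begin{equation}\label{eq:u}
u=x_\psi=(1-2\psi|\bar x|^2)^{-1/2}\bar x.
\end{equation}
Let $K$ and $\hS$ be the Gram matrix and sample covariance of the training features, and put
\[
\tau=L/N,\qquad \lambda=LP/N,\qquad c_\psi=2\psi^2/3.
\]
Write $Z$ for the evidence and $Z_0=\det(2\pi K)^{-1/2}$ for its kernel value at leading order. For well-aligned labels at zero temperature, the leading terms in \cite[Propositions 6.1 and 6.2]{HZ24} are
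\begin{equation}\label{eq:first}
\log\frac Z{Z_0}\approx\lambda P\Big[\frac14+\frac{c_\psi}2\tr\hS^2\Big],\qquad u\ \mapsto\ \big(1-c_\psi\lambda\,u^T\hS u\big)u.
\end{equation}
The second formula is the learned feature map that gives the predictive mean. The predictive variance is multiplied by $1-\lambda$. We prove the following.

\begin{itemize}
\item \textbf{Resummation.} Rescaling the features as in \eqref{eq:first} makes the labels harder to interpolate, and the posterior resists it. Summing this feedback to all orders replaces $\hS$ by $\Sigma_b=(I+c_\psi\mM)^{-1}\hS$, where $\mM$ is an explicit positive operator proportional to $L/N$. We call this effect screening (Theorem \ref{thm:resum}).
\takeaway{The learned kernel is built from the screened covariance $\Sigma_b$. For well-conditioned data and small $\lambda$, this proves \eqref{eq:first}.}
\item \textbf{The expansion parameter.} For power law data, $\|\mM\|$ has the order of $\Lambda=L\tr(K^{-1})/N\asymp\lambda P^{\alpha-1}$ (Corollary \ref{cor:cross}).
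\takeaway{For $1<\alpha<2$, first-order theory gives the evidence precisely when $\Lambda\to0$. This is far more restrictive than $\lambda\ll1$.}
\item \textbf{Exact solution at fixed $LP/N$.} For power law data and fixed $\lambda>0$, both $c_\psi$ terms in \eqref{eq:first} disappear and $1-\lambda$ becomes $e^{-\lambda}$ (Theorem \ref{thm:fixed}). This includes $\alpha\ge2$, where the expansion in \cite{HZ24} breaks down.
\takeaway{At fixed $LP/N$ the network infers like a deep linear network on the features $x_\psi$, although $\tr\hS^2/(\tr\hS)^2$ does not vanish. Depth increases the evidence for every $\alpha>1$.}
\end{itemize}

\section{Statement of Results and Relation to Prior Work}
We fix notation in \S\ref{sec:def}, state the results in \S\ref{sec:res}, and discuss earlier work and limitations in \S\ref{sec:lit} and \S\ref{sec:lim}.

\subsection{Definitions}\label{sec:def}
All limits are taken as $P\to\infty$ with $\psi\in\R$ fixed. Constants $c,C>0$ do not depend on $P$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $o_p,O_p$ for bounds in probability.

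\subsubsection{Prior, Likelihood, Posterior}
The entries of $W_1,\dots,W_L,w$ are independent $\mN(0,1)$, and $\Prob,\E$ refer to this prior. The training set is $(x_\mu,y_\mu)_{\mu=1}^P$, with $Y=(y_\mu)$, and $x_0$ is a test input. The likelihood is Gaussian with variance $T$ per example. Put $V_{\mu\nu}=h_L(x_\mu)\cdot h_L(x_\nu)$. Integrating out $w$ gives
\[
Z=\E\,\lik,\qquad \lik=\det\big(2\pi(V+T)\big)^{-1/2}\exp\big[-\tfrac12Y^T(V+T)^{-1}Y\big].
\]
Under the posterior the hidden weights have density $\lik/Z$. Given them, $f(x_0)$ has the usual Gaussian regression law. This description also makes sense at $T=0$.

\subsubsection{Data}
Let $u_\mu$ be the feature \eqref{eq:u} of $x_\mu$, and set
\[
K=(u_\mu\cdot u_\nu)_{\mu,\nu=1}^P,\qquad \hS=\frac1P\sum_{\mu=1}^Pu_\mu u_\mu^T,\qquad \mV=\operatorname{span}(u_1,\dots,u_P).
\]
We assume $K$ is invertible, and let $\rho$ be the minimum of $1$ and its least eigenvalue. Write $u_0=\sum_\mu a_\mu u_\mu+u_\perp$ with $u_\perp\perp\mV$. Let $\theta_*\in\mV$ solve $\theta_*\cdot u_\mu=y_\mu$, so that $|\theta_*|^2=Y^TK^{-1}Y$. Noiseless kernel regression predicts $\mN(\theta_*\cdot u_0,|u_\perp|^2)$. Our standing assumptions are:
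\begin{itemize}
\item[(A1)] For all training and test inputs, $|\bar x_\mu|\le C$ and $1-2\psi|\bar x_\mu|^2\ge c$. Also $|y_\mu|\le C$.
\item[(A2)] $L\ge(P/\rho)^{20}$ and $0\le T\le(\rho/P)^5$. If $\psi<0$, also $T\ge P^{-C}$, with $C$ arbitrary.
\item[(A3)] $\lambda\le C$, $\lambda P\to\infty$ and $|\theta_*|^2=o(\lambda P)$.
\end{itemize}
At fixed $\lambda$, the last condition is the alignment hypothesis $|\theta_*|^2=o(P)$ of \cite{HZ24}. Note that $cP\le1/\tau\le P^2$ and $\tau=o(\lambda^2)$.

\begin{definition}[Power law data]\label{def:power}
Fix $\alpha>1$ and let $(1+c)P\le N_0\le CP$. Let $\Sigma=\diag(\sigma_j)$ with $\sigma_j\asymp j^{-\alpha}$. The features $u_0,\dots,u_P$ are independent copies of $u=\Sigma^{1/2}\xi$. The coordinates of $\xi$ are iid with mean $0$, variance $1$ and a fixed compactly supported log-concave density. We require $1+2\psi|u|^2\ge c$ on the support of $u$, so that \eqref{eq:u} can be inverted. The labels are independent of $u_0$, may depend on the training inputs, and satisfy $|Y|^2\ge cP$.
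\end{definition}
For such data $\rho\asymp P^{1-\alpha}$ and $\tr K^{-1}\asymp P^\alpha$ (Lemma \ref{lem:spec}). Statements about them hold with probability tending to one over the data.

\subsection{Results}\label{sec:res}
\subsubsection{Resummation Around the Kernel Regime}
Define $P\times P$ matrices by $H_{\mu\nu}=K_{\mu\nu}^2$ and $A_{\mu\nu}=y_\mu(K^{-1})_{\mu\nu}y_\nu$. The screened covariance is
\[
\Sigma_b=\frac1P\sum_{\mu=1}^Pb_\mu u_\mu u_\mu^T,\qquad b=(I+c_\psi\tau AH)^{-1}\one,
\]
where $\one=(1,\dots,1)^T$.

\begin{theorem}[General inputs]\label{thm:resum}
Suppose $\lambda\to0$ and $\lambda=O(\rho)$. Then
\begin{equation}\label{eq:resum}
\log\frac Z{Z_0}=\lambda P\Big[\frac14+\frac{c_\psi}2\tr(\hS\Sigma_b)+o(1)\Big].
\end{equation}
A posterior sample of $f(x_0)$ can be realized as
\begin{equation}\label{eq:pred}
f(x_0)=\kappa_0\Big(\sum_{\mu=1}^P\frac{a_\mu y_\mu}{\kappa_\mu}+s\,|u_\perp|\,g\Big)+o_p(\rho/P),\qquad s^2=e^{-\lambda}+o_p(\lambda),
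\end{equation}
where $g\sim\mN(0,1)$ is independent of $(s,\kappa_1,\dots,\kappa_P)$ and
\[
\kappa_\mu=1-c_\psi\lambda\,u_\mu^T\Sigma_bu_\mu+\lambda\epsilon_\mu,\qquad \epsilon_0^2+\frac1P\sum_{\mu=1}^P\epsilon_\mu^2=o_p(1).
\]
\end{theorem}
Formula \eqref{eq:pred} is kernel regression with the features $s\kappa_\mu u_\mu$. To compare it with \eqref{eq:first}, define a positive semidefinite operator $\mM$ on symmetric matrices by
\[
\langle\Gamma,\mM\Gamma\rangle=\tau\,v^TK^{-1}v,\qquad v_\mu=y_\mu\,u_\mu^T\Gamma u_\mu.
\]
Apply the map $z\mapsto P^{-1}\sum z_\mu u_\mu u_\mu^T$ to the equation $b+c_\psi\tau AHb=\one$. This gives
\begin{equation}\label{eq:M}
\Sigma_b=(I+c_\psi\mM)^{-1}\hS,\qquad \|\mM\|\le\tau\|A\|\|H\|\le C\lambda/\rho.
\end{equation}
Thus \eqref{eq:first} is recovered when $\lambda/\rho\to0$. When $\|\mM\|\asymp1$, all powers of $1/N$ contribute at the same order.

\subsubsection{Power Law Data at Any Effective Depth}
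\begin{theorem}[Complete screening]\label{thm:fixed}
Consider power law data with any $\alpha>1$, and let $c\le\lambda\le C$. Then
\[
\log\frac Z{Z_0}=\frac{\lambda P}4+o(P).
\]
Moreover, in probability over the test input, the posterior law of
\[
\frac{f(x_0)-\theta_*\cdot u_0}{e^{-\lambda/2}|u_\perp|}
\]
converges weakly to $\mN(0,1)$. If $y_\mu=\theta^\circ\cdot u_\mu+\varepsilon_\mu$ with $|\theta^\circ|\le C$ and $P^{-1}\sum\varepsilon_\mu^2=o(P^{1-\alpha})$, the same holds with $\theta^\circ$ in place of $\theta_*$.
\end{theorem}
The last statement says that depth scales the squared test error, in distribution, by $e^{-\lambda}$. In \cite{HZ24} the factor $1-\lambda$ was obtained at this noise level for linear networks.

\begin{corollary}[Range of first-order theory]\label{cor:cross}
Consider power law data with $1<\alpha<2$, let $\psi\ne0$, and put $\Lambda=\tau\tr K^{-1}$. Then \eqref{eq:resum} holds for all $\lambda$ allowed by (A3). Moreover
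\[
\tr\hS^2-\tr(\hS\Sigma_b)\asymp\min\{\Lambda,1\},
\]
and $\tr(\hS\Sigma_b)\to0$ if $\Lambda\to\infty$. Hence the evidence formula in \eqref{eq:first} has relative error $o(1)$ if and only if $\Lambda\to0$.
\end{corollary}

\subsubsection{A Pathwise Model for the Prior}
The proofs compare \eqref{eq:net} with the linear network that has the same weights. Let $G_\ell=N^{-\ell/2}W_\ell\cdots W_1$ and $U_\ell=G_\ell^TG_\ell$, with $G_0=I$. Define
\[
Q=\frac1L\sum_{\ell=0}^{L-1}U_\ell,\qquad S=\psi(Q-I),\qquad \zeta_\mu=u_\mu^TSu_\mu,\qquad \kappa_\mu=(1-2\zeta_\mu)^{-1/2}.
\]

\begin{proposition}\label{prop:couple}
Fix $B\ge1$. For large $P$ there is an event $\mC$, with $\Prob(\mC^c)\le e^{-cP\log^2P}$, on which
\[
|h_L(x_\mu)-\kappa_\mu G_Lu_\mu|\le L^{-1/3}
\]
for every $0\le\mu\le P$ that satisfies one of the following:
\begin{itemize}
\item[(i)] $\max_\ell|G_\ell u_\mu|^2\le B$ and $|\zeta_\mu|\le1/4$;
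\item[(ii)] $\psi\le0$ and $\max_\ell|G_\ell u_\mu|^2\le P$.
\end{itemize}
\end{proposition}

\subsection{Review of Literature}\label{sec:lit}
The Gaussian process limit of wide networks goes back to Neal \cite{Neal}. For deep linear networks, \cite{LS21} studied samples proportional to width, \cite{HZ23} solved zero-temperature inference exactly and identified the parameter $LP/N$, and \cite{BLR24} treated depth proportional to width. The case $\psi=0$ of our formulas should be attributed to \cite{HZ23}. For nonlinear networks of fixed depth, recent approaches use a Wishart ansatz \cite{Bag26} or large deviations \cite{PTZ26}.

The closest works are \cite{HZ24,HZ26} and the article of Hanin and Jiang \cite{HJ26}. The latter builds a rigorous framework on the neural covariance SDE of \cite{LNR22}. It covers more activations and temperatures than we do. For nonlinear networks it computes the first order in $LP/N$, it sends $L,N\to\infty$ before $P$, and its large-$P$ conclusions assume that the Gram matrix and its inverse are bounded. By \eqref{eq:M}, screening is negligible under that assumption when $\lambda$ is small.

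Several of our tools are borrowed. The reduction of Gaussian matrix products to chi-squared variables is classical; see \cite{HN20,HZ23} for its use with networks. The factor $\kappa_\mu$ comes from solving the differential equation of \cite[\S4.2]{HZ24} along a random path. The affine invariance used in Proposition \ref{prop:ball} is described for the limiting diffusion in \cite{LDNR26}. The rearrangement argument in Proposition \ref{prop:det} follows small-ball methods such as those in \cite{LPP16,HP24}.

\subsection{Limitations}\label{sec:lim}
\begin{itemize}
\item \textbf{Depth and temperature.} The depth must be at least polynomial in $P/\rho$, and we have not optimized the exponent. For $\psi<0$ we reach any polynomially small $T$, but not $T=0$ itself.
\item \textbf{Data.} We still need $K$ to be invertible, and we do not treat $|\theta_*|^2\gtrsim\lambda P$. Theorem \ref{thm:fixed} uses independence of the coordinates as well as the spectrum.
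\item \textbf{Architecture.} We consider only the cubic activation, equal widths and unit weight variance.
\end{itemize}

\section{Computing the Prior: Linear Part and Remainder}
\subsection{The Wishart Chain}
For a subspace $\mE\subset\R^{N_0}$ of dimension $d\le CP$, let $U_\ell^\mE$ be the compression of $U_\ell$ to $\mE$. Then
\begin{equation}\label{eq:chain}
U_\ell^\mE=(U_{\ell-1}^\mE)^{1/2}M_\ell(U_{\ell-1}^\mE)^{1/2},
\end{equation}
where the $NM_\ell$ are iid standard Wishart matrices with $N$ degrees of freedom. Put $R_\mE=\max_\ell\max\{\|U^\mE_\ell\|,\|(U^\mE_\ell)^{-1}\|\}$.

\begin{lemma}\label{lem:wish}
\begin{itemize}
\item[(a)] $\Prob(\max_\ell\|U^\mE_\ell-I\|>\epsilon)\le2\cdot9^de^{-c\epsilon^2/\tau}$ for $0<\epsilon\le1$.
\item[(b)] $\Prob(R_\mE>t)\le e^{-cP\log^2t}$ for $C\le t\le P$.
\item[(c)] $\log\det U_L^\mV=-(1+o(1))\lambda P/2$ on an event $\mD$, determined by $U_L^\mV$, with $\Prob(\mD^c)=e^{-\omega(P)}$.
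\item[(d)] $\E\,(v^T(U_\ell-I)v')^2\le C\tau$ for unit vectors $v,v'$.
\end{itemize}
\end{lemma}
\begin{proof}
For $N/2\le k\le N$, the variable $\log(\chi_k^2/N)$ has mean $-j/N+O(j^2/N^2)$, where $j=N-k+1$. Its centered log-Laplace transform is at most $Cp^2/N$ for $|p|\le N/8$. Both facts follow from $\E(\chi^2_k)^p=2^p\Gamma(k/2+p)/\Gamma(k/2)$.

For a unit vector $v\in\mE$, the quantities $v^TU_\ell^\mE v$ and $v^T(U_\ell^\mE)^{-1}v$ are products of iid copies of $\chi_N^2/N$ and of $N/\chi^2_{N-d+1}$. Their logarithms have drifts $O(\tau)$ and $O(1)$. By the maximal Chernoff bound, they leave a window of width $t\le\log P$ around the drift with probability at most $2e^{-ct^2/\tau}$. A $1/4$-net of the sphere gives (a) and (b).

By Bartlett's decomposition, $\det U^\mV_L$ is a product of independent variables, with $L$ copies of $\chi^2_{N-i+1}/N$ for each $i\le P$. Its logarithm has mean $-(1+o(1))\lambda P/2$ and deviates by $\epsilon\lambda P$ with probability at most $2e^{-c\epsilon^2\lambda P^2}$. Take $\epsilon=(\lambda P)^{-1/4}$ to get (c). Finally $\operatorname{Var}(v^TU_\ell v)=(1+2/N)^\ell-1$, and (d) follows by polarization.
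\end{proof}

\subsection{Derivation of Proposition \ref{prop:couple}}
Fix an input and drop the index $\mu$. Let $F(h)=(1+\psi|h|^2/L)h$, and define $k_0=\bar x$ and $k_{\ell+1}=N^{-1/2}W_{\ell+1}F(k_\ell)$. Then $k_\ell=\gamma_\ell G_\ell\bar x$, where
\[
\gamma_{\ell+1}=\gamma_\ell(1+\psi\gamma_\ell^2q_\ell/L),\qquad q_\ell=|G_\ell\bar x|^2.
\]
In both cases (i) and (ii), $q_\ell\le CP$. The sequence $1-\frac{2\psi}L\sum_{j<\ell}q_j$ moves monotonically from $1$ to $(1-2\psi|\bar x|^2)(1-2\zeta)$, so in both cases it is at least $c$. Induction on $\ell$ gives
\[
\gamma_\ell^{-2}=1-\frac{2\psi}L\sum_{j<\ell}q_j+O(P^2/L).
\]
Hence $|k_L-\kappa G_Lu|\le CP^{5/2}/L$. Also $|k_\ell|^2\le C$ in case (i), and $|k_\ell|^2\le CL^{1/20}$ in case (ii).

It remains to bound $e_\ell=h_\ell-k_\ell$. Write
\[
\phi(z)=\Big(1+\frac{\psi|h_\ell|^2}L\Big)z+\frac\psi{3L}\big(z^3-3|h_\ell|^2z\big).
\]
Given the first $\ell$ layers, the coordinates $X_i$ of $\sqrt Ne_{\ell+1}$ are iid cubic polynomials in Gaussians. Orthogonality of the first and third Wiener chaoses gives their second moment:
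\[
v_\ell=|F(h_\ell)-F(k_\ell)|^2+\frac{2\psi^2}{3L^2}|h_\ell|^6.
\]
Write $|e_{\ell+1}|^2=m_\ell v_\ell$, with $m_\ell=1$ if $v_\ell=0$. By hypercontractivity, $X_i^2/v_\ell$ has bounded second moment and exceeds $\sqrt N$ with probability at most $Ce^{-cN^{1/6}}$. Let $\tilde m_\ell$ be the average of these variables truncated at $\sqrt N$. For $0\le p\le\sqrt N$, conditionally on the past,
\[
\E\,\tilde m_\ell^p\le\E\,e^{p(\tilde m_\ell-1)}\le e^{Cp^2/N}.
\]
Take $p=c(\log L)/\tau$, which (A2) permits. A product of consecutive $\tilde m_\ell$ then exceeds $L^{1/20}$ with probability at most $e^{-cP\log^2L}$.

Let $\mC$ be the event that, for all $P+1$ inputs, no truncation occurs and all such products are at most $L^{1/20}$. A union bound gives the stated probability. On the ball of radius $1+\max_\ell|k_\ell|$, the Lipschitz constant of $F$ is at most $1+C/L$ in case (i) and at most $1$ in case (ii). So on $\mC$, as long as $|e_\ell|\le1$,
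\[
|e_{\ell+1}|^2\le m_\ell\big[(1+C/L)|e_\ell|^2+CL^{3/20-2}\big].
\]
Iterating gives $|e_\ell|^2\le CL^{-4/5}$ for all $\ell\le L$, which completes the proof. \qed

\subsection{Negative Moments of the Determinant}
At low temperature the likelihood can be very large, so rare events need separate control. This includes explosion of the activations when $\psi>0$.

\begin{proposition}\label{prop:det}
We have $\E\det(V+T)^{-1}\le e^{CP}\det K^{-1}$. Consequently, for any event $\mathcal B$ and any $M>0$,
\begin{equation}\label{eq:rare}
\E[\lik;\mathcal B]\le Z_0e^{CP}\Prob(\mathcal B)^{1/2},\qquad \E[\lik;Y^T(V+T)^{-1}Y>MP]\le Z_0e^{CP-MP/2}.
\end{equation}
\end{proposition}
\begin{proof}
The bounds \eqref{eq:rare} follow from the first claim by Cauchy--Schwarz.

Suppose $\psi<0$, and write $R=R_\mV$. On $\mC\cap\{R\le\sqrt P\}$, case (ii) of Proposition \ref{prop:couple} applies and $\kappa_\mu^2\ge c/R$. The matrix with columns $\kappa_\mu G_Lu_\mu$ has least squared singular value at least $c\rho/P$, which is much larger than $PL^{-2/3}$. So $V$ dominates a quarter of its Gram matrix, and $\det V\ge(c/R^2)^P\det K$. Lemma \ref{lem:wish}(b) gives $\E[R^{2P};R\le\sqrt P]\le e^{CP}$. The complementary event has probability at most $e^{-cP\log^2P}$, and on it $\det K/\det(V+T)\le(C/T)^P\le e^{CP\log P}$.

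Suppose $\psi\ge0$. We use two facts about a vector with independent coordinates having densities, and a closed symmetric convex set.
\begin{itemize}
\item Replacing each density by its symmetric decreasing rearrangement does not decrease the probability of the set \cite{BLL74}.
\item Among symmetric unimodal densities, making each coordinate stochastically smaller in absolute value does not decrease that probability \cite{Kan77}.
\end{itemize}
Let $X_i=\phi(m_i+sg_i)$ with $g_i$ iid standard Gaussian. Since $\phi'\ge1$, any set of Lebesgue measure $2t$ has probability at most $\Prob(|sg_i|\le t)$ under $X_i$. Hence $|\Pi X|$ stochastically dominates $|s\Pi g|$ for every orthogonal projection $\Pi$, and
\begin{equation}\label{eq:proj}
\E|\Pi X|^{-2}\le s^{-2}(\operatorname{rank}\Pi-2)^{-1}.
\end{equation}
Let $V_\ell$ be the Gram matrix at layer $\ell$. Given $V_{\ell-1}$, reveal the pre-activation vectors of the $P$ inputs in turn. The $\mu$th is conditionally $m+s_\mu g$, where the $s_\mu^2$ are the successive Schur complements of $V_{\ell-1}$, with product $\det V_{\ell-1}$. Also $\det V_\ell$ is the product of the squared distances from each $h_\ell(x_\mu)$ to the span of its predecessors. By \eqref{eq:proj},
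\[
\E[\det V_\ell^{-1}\mid V_{\ell-1}]\le\Big(\frac N{N-P-1}\Big)^P\det V_{\ell-1}^{-1}.
\]
Over $L$ layers the factor is at most $e^{C\lambda P}$, and $\det V_0\ge c^P\det K$ by (A1).
\end{proof}

\section{Reduction of the Partition Function}
We now express inference in terms of the Wishart chain. Fix $B\ge2$ and let
\[
\mG=\mD\cap\Big\{R_\mV\le B,\ \max_{1\le\mu\le P}|\zeta_\mu|\le\tfrac14\Big\}.
\]
On $\mG$, let $\Theta\in\mV$ solve $\Theta\cdot u_\mu=y_\mu/\kappa_\mu$, and define
\begin{equation}\label{eq:W}
\mW=\prod_{\mu=1}^P(1-2\zeta_\mu)^{1/2}\cdot\exp\big[-\tfrac12\Theta^T(U_L^\mV)^{-1}\Theta\big]\le(3/2)^{P/2}.
\end{equation}
The product rewards shrinking the features and leads to \eqref{eq:first}. The exponential is the cost of interpolating the rescaled labels and causes screening.

\begin{proposition}\label{prop:reduce}
Suppose that $\E[\lik;\mG^c]=o(Z_0)$ and $\E[\mW;\mG]\ge e^{-o(\lambda P)}$.
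\begin{itemize}
\item[(a)] We have $\log(Z/Z_0)=\lambda P/4+\log\E[\mW;\mG]+o(\lambda P)$. The posterior of the hidden weights is within $o(1)$ in total variation of a law $\Prob^\circ$ with density $e^{o(\lambda P)}\mW1_\mG/\E[\mW;\mG]$.
\item[(b)] Suppose also that under $\Prob^\circ$ we have $|\Theta|^2=o_p(P)$, and that $\max_\ell|G_\ell u_0|\le C$ and $|\zeta_0|\le1/4$ with probability tending to one. Then \eqref{eq:pred} holds, with $g\sim\mN(0,1)$ independent of $(s,\kappa_1,\dots,\kappa_P)$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $V^\circ$ be the Gram matrix of the vectors $\kappa_\mu G_Lu_\mu$, and let $\lik^\circ$ be the $\mN(0,V^\circ)$ density at $Y$. On $\mG$,
\[
\lik^\circ=Z_0(\det U_L^\mV)^{-1/2}\mW=Z_0e^{\lambda P/4+o(\lambda P)}\mW.
\]
In particular $\E[\lik^\circ;\mG]\ge Z_0$ for large $P$. On $\mG\cap\mC$, Proposition \ref{prop:couple} and (A2) give
\begin{equation}\label{eq:close}
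V^\circ\succeq c\rho I,\qquad\|V+T-V^\circ\|\le C(\rho/P)^5,\qquad \|(V+T)^{-1}-(V^\circ)^{-1}\|\le C\rho^3/P^5.
\end{equation}
Thus $\lik/\lik^\circ\to1$ uniformly on this event. By \eqref{eq:rare} and \eqref{eq:W}, the event $\mC^c$ contributes $o(Z_0)$ to the integrals of $\lik$ and $\lik^\circ1_\mG$. This proves (a), with $d\Prob^\circ\propto\lik^\circ1_\mG\,d\Prob$.

(b) Proposition \ref{prop:couple} now applies to $x_0$ too. Replace the true features by $\kappa_\mu G_Lu_\mu$, and $T$ by $0$. By \eqref{eq:close}, this changes the conditional mean and variance of $f(x_0)$ by $O(\rho^3/P^4)$. The two Gaussians can therefore be coupled within $o_p(\rho/P)$.

After the replacement the prediction is $\kappa_0\,w\cdot G_Lu_0$, where $w$ is conditioned on $w\cdot G_Lv=\Theta\cdot v$ for $v\in\mV$. If $u_\perp=0$ we are done, since $\Theta\cdot u_0=\sum a_\mu y_\mu/\kappa_\mu$. Otherwise decompose
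\[
G_\ell\,u_\perp/|u_\perp|=G_\ell\beta_\ell+\delta_\ell\nu_\ell,\qquad \beta_\ell\in\mV,\quad \nu_\ell\perp G_\ell\mV,\quad|\nu_\ell|=1,\quad\delta_\ell>0.
\]
The prediction is $\kappa_0[\Theta\cdot u_0+|u_\perp|(\Theta\cdot\beta_L+\delta_Lg')]$, with $g'$ a fresh standard Gaussian.

Under the prior, the vectors $z_\ell=W_\ell\nu_{\ell-1}$ are iid standard Gaussian and independent of the sequence $(G_\ell|_\mV)_\ell$. This remains true under $\Prob^\circ$, whose density depends only on that sequence. The part of $z_\ell$ orthogonal to $G_\ell\mV$ makes the ratios $\delta_\ell^2/\delta_{\ell-1}^2$ iid with law $\chi^2_{N-P}/N$. Given these ratios and $(G_\ell|_\mV)_\ell$, the parallel parts make the increments $\beta_\ell-\beta_{\ell-1}$ independent centered Gaussians with covariances $N^{-1}\delta_{\ell-1}^2(U_\ell^\mV)^{-1}$. So $\Theta\cdot\beta_L+\delta_Lg'=sg$, with $g$ as claimed and
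\[
s^2=\delta_L^2+\frac1N\sum_{\ell=1}^L\delta_{\ell-1}^2\,\Theta^T(U_\ell^\mV)^{-1}\Theta.
\]
Given $(G_\ell|_\mV)_\ell$, the last term has mean at most $B\tau|\Theta|^2=o_p(\lambda)$. Finally, $\log\delta_L^2$ has mean $-(1+o(1))\lambda$ and variance $O(\tau)=o(\lambda^2)$.
\end{proof}

\section{Analysis of Evidence and Posterior}
\subsection{Analysis at Small $LP/N$}\label{sec:small}
Here we prove Theorem \ref{thm:resum}. Take $B=2$, and compress all matrices to $\mE=\operatorname{span}(u_0,\dots,u_P)$. Let
\[
\mG_1=\mD\cap\{\max_\ell\|U_\ell-I\|\le\lambda^{1/4}\},\qquad \mG_2=\mG_1\cap\{\max_{0\le\mu\le P}|\zeta_\mu|\le\lambda^{3/4}\}.
\]
For large $P$ we have $\mG_1\subset\mG$. Since $\lambda\to0$, Lemma \ref{lem:wish} gives $\Prob(\mG_1^c)=e^{-\omega(P)}$. Hence $\E[\lik;\mG^c]=o(Z_0)$ by \eqref{eq:rare}.

\begin{lemma}\label{lem:laplace}
There is a random symmetric matrix $\tilde S$, equal to $S$ on $\mG_1$, such that uniformly over symmetric $\Gamma$ with $\|\Gamma\|_F\le CP^2$,
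\[
\log\E\,e^{\langle\Gamma,\tilde S\rangle}=(1+o(1))\frac{c_\psi\tau}2\|\Gamma\|_F^2.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:chain},
\[
S=\psi\sum_{\ell=1}^L(1-\ell/L)\,U_{\ell-1}^{1/2}(M_\ell-I)U_{\ell-1}^{1/2}.
\]
Define $\tilde S$ by replacing $U_{\ell-1}$ with $I$ whenever $\|U_{\ell-1}-I\|>\lambda^{1/4}$. For $\|\Gamma\|=o(N)$,
\[
\log\E\,e^{\langle\Gamma,M_\ell-I\rangle}=-\tfrac N2\log\det(I-2\Gamma/N)-\tr\Gamma=(1+o(1))\|\Gamma\|_F^2/N.
\]
So the $\ell$th term of $\tilde S$ has conditional log-Laplace transform $(1+o(1))\psi^2(1-\ell/L)^2\|\Gamma\|_F^2/N$, uniformly in the past. Summing over $\ell$ gives the claim.
\end{proof}

\subsubsection{Derivation of Evidence}
By Lemma \ref{lem:laplace} and Chernoff's bound, $\Prob(\mG_1\setminus\mG_2)\le CPe^{-c\sqrt\lambda P}$. This is $e^{-\omega(\lambda P)}$, because $\lambda\to0$ and $\sqrt\lambda P\ge\sqrt P$. We have $\mW\le\exp(-\sum_{\mu\ge1}\zeta_\mu)$, so the lemma also gives $\E[\mW^2;\mG_1]\le e^{C\lambda P}$. Using Cauchy--Schwarz on $\mG_1\setminus\mG_2$ and \eqref{eq:W} on $\mG\setminus\mG_1$, we get
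\begin{equation}\label{eq:outside}
\E[\mW;\mG\setminus\mG_2]=e^{-\omega(\lambda P)}.
\end{equation}

From now on we use $\lambda=O(\rho)$, that is, $\|K^{-1}\|=O(1/\lambda)$. Let $\zeta=(\zeta_1,\dots,\zeta_P)$. On $\mG_2$ we have $y_\mu/\kappa_\mu=y_\mu-y_\mu\zeta_\mu+O(\lambda^{3/2})$. Therefore
\begin{equation}\label{eq:Theta}
\big||\Theta|-(\zeta^TA\zeta)^{1/2}\big|\le|\theta_*|+C\lambda\sqrt P=o(\sqrt{\lambda P}),
\end{equation}
and
\[
\log\mW=-\one^T\zeta-\tfrac12(1+o(1))\zeta^TA\zeta+o(\lambda P).
\]
Put $\zeta^*_\mu=-c_\psi\lambda\,u_\mu^T\Sigma_bu_\mu$ for $0\le\mu\le P$. On the training set this reads $\zeta^*=-c_\psi\tau Hb$, so $\one+A\zeta^*=b$. By \eqref{eq:M}, $b^THb=P^2\|\Sigma_b\|_F^2\le CP^2$, and
\[
\Phi:=\frac{c_\psi\tau}2b^THb+\frac12\zeta^{*T}A\zeta^*=\frac{c_\psi\tau}2b^TH\one=\frac{c_\psi\lambda P}2\tr(\hS\Sigma_b)\in[0,C\lambda P].
\]
Let $\Delta=(\zeta-\zeta^*)^TA(\zeta-\zeta^*)$. Completing the square, on $\mG_2$ we have
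\[
\log\mW=-b^T\zeta+\tfrac12\zeta^{*T}A\zeta^*-\tfrac12(1+o(1))\Delta+o(\lambda P).
\]
Let $\tilde\zeta_\mu=u_\mu^T\tilde Su_\mu$, and let $\Prob_b$ be the prior tilted by $e^{-b^T\tilde\zeta}$. Lemma \ref{lem:laplace} evaluates its normalization, and we obtain
\begin{equation}\label{eq:tilt}
\mW\,d\Prob=\exp\big[\Phi-\tfrac12(1+o(1))\Delta+o(\lambda P)\big]\,d\Prob_b\qquad\text{on }\mG_2.
\end{equation}
Since $\Delta\ge0$, this and \eqref{eq:outside} give $\log\E[\mW;\mG]\le\Phi+o(\lambda P)$.

For the lower bound, fix $\eta>0$. Lemma \ref{lem:laplace} gives, uniformly in $0\le\mu\le P$,
\[
\E_b\exp[\pm\eta P(\tilde\zeta_\mu-\zeta_\mu^*)]\le\exp[(C\eta^2+o(1))\lambda P].
\]
Let $\pi$ be any measure of mass at most one with $\pi\le e^{o(\lambda P)}\Prob_b$. Then for all $t>0$,
\[
\pi(|\tilde\zeta_\mu-\zeta^*_\mu|>t\lambda)\le2\exp[(C\eta^2-\eta t+o(1))\lambda P].
\]
Integrating in $t$ and then letting $\eta\to0$ yields
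\begin{equation}\label{eq:conc}
\max_{0\le\mu\le P}\int(\tilde\zeta_\mu-\zeta^*_\mu)^2\,d\pi=o(\lambda^2),\qquad \int_{\mG_2}\Delta\,d\pi=o(\lambda P).
\end{equation}
The second bound follows from the first and $\|A\|=O(1/\lambda)$.

The density of $\Prob_b$ has second moment at most $e^{C\lambda P}$, so $\Prob_b(\mG_2)\to1$ by Cauchy--Schwarz. Taking $\pi=\Prob_b$ in \eqref{eq:conc} and using \eqref{eq:tilt}, we find $\log\E[\mW;\mG]\ge\Phi-o(\lambda P)$. Proposition \ref{prop:reduce}(a) now gives \eqref{eq:resum}.

\subsubsection{Derivation of Posterior}
By \eqref{eq:outside}, $\Prob^\circ(\mG_2)\to1$. By \eqref{eq:tilt}, the restriction of $\Prob^\circ$ to $\mG_2$ is an admissible $\pi$ in \eqref{eq:conc}. Since $\kappa_\mu=1+\zeta_\mu+O(\lambda^{3/2})$ on $\mG_2$, this proves the expansion of $\kappa_\mu$. Together with \eqref{eq:Theta}, it also gives $|\Theta|^2=O_p(\lambda P)=o_p(P)$. Proposition \ref{prop:reduce}(b) completes the proof of Theorem \ref{thm:resum}. \qed

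\subsection{Analysis at Fixed $LP/N$}
Here we prove Theorem \ref{thm:fixed}. We fix training data for which the lemmas of Appendix \ref{app} hold, and write $R=R_{\R^{N_0}}$. By Lemma \ref{lem:wish}(b) and \eqref{eq:rare}, we can choose $B$ so that
\begin{equation}\label{eq:B}
\Prob(R>B/2)\le e^{-2P},\qquad \E[\lik;R>B]=o(Z_0).
\end{equation}
Define
\begin{equation}\label{eq:J}
n=\lfloor P^{1-1/(2\alpha)}\rfloor,\qquad J=\{(i,j):ij\le n\}\cup\{(i,i):i\le n\}.
\end{equation}
Then $|J|\le Cn\log n=o(P/\log P)$. For a matrix $\Gamma$, let $\Gamma_J$ keep the entries in $J$ and set the others to zero.

When $\alpha\ge2$, typical prior fluctuations of $S$ are too large for our lower bound on the evidence. The next result shows that suppressing them is cheap.

\begin{proposition}\label{prop:ball}
$\Prob\big(R\le B,\ \|(Q-I)_J\|_F\le P^{-\alpha}\big)\ge e^{-o(P)}$.
\end{proposition}
\begin{proof}
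Let $\epsilon=(\tau|J|)^{1/4}\to0$. Let $\mathcal T$ be the event that $R\le B/2$, that $\|(Q-I)_J\|_F\le\epsilon$, and that the leading $n\times n$ block of every $U_\ell-I$ has norm at most $1/10$. By Lemma \ref{lem:wish}, $\Prob(\mathcal T)\to1$.

Let $\mathbb B$ be the set of symmetric $\Gamma$ supported on $J$ with $\|\Gamma\|_F\le2\epsilon$. For $\Gamma\in\mathbb B$ put $t_\ell=\ell/L$ and
\[
U_\ell^\Gamma=(I+t_\ell\Gamma)U_\ell(I+t_\ell\Gamma),\qquad Q^\Gamma=\frac1L\sum_{\ell<L}U_\ell^\Gamma.
\]
Then
\[
\Gamma-(Q^\Gamma-I)_J=-(Q-I)_J+\frac\Gamma L-\frac1L\sum_{\ell<L}\big[t_\ell\Gamma(U_\ell-I)+t_\ell(U_\ell-I)\Gamma+t_\ell^2\Gamma U_\ell\Gamma\big]_J.
\]
Only leading $n\times n$ blocks enter the right side. On $\mathcal T$ it is therefore a $\frac12$-Lipschitz map of $\mathbb B$ into itself. At its fixed point, $(Q^\Gamma-I)_J=0$.

The map $\Gamma\mapsto(Q^\Gamma-I)_J$ is $2$-Lipschitz on $\mathcal T$, and $\mathbb B$ has a $\frac12P^{-\alpha}$-net of size $(CP^\alpha)^{|J|}=e^{o(P)}$. Hence there is a deterministic $\Gamma$ in the net for which the path $(U_\ell^\Gamma)$ lies in the event of the proposition with probability at least $e^{-o(P)}$.

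We now compare the laws of the two paths. Both are Markov chains started at $I$. From a state $U$, their next states are Wishart with $N$ degrees of freedom and means $U$ and $FUF$. Here $F=(I+t_\ell\Gamma)(I+t_{\ell-1}\Gamma)^{-1}$, so $\|F-I\|_F\le C\epsilon/L$. If $\|U\|,\|U^{-1}\|\le B$, then $D=U^{-1/2}FUFU^{-1/2}-I$ also has $\|D\|_F\le C\epsilon/L$. The one-step likelihood ratio has second moment
\[
\det(I-D^2)^{-N/2}\le e^{CN\epsilon^2/L^2}.
\]
On $\{R\le B\}$ the full likelihood ratio thus has second moment at most $e^{C\epsilon^2/\tau}=e^{o(P)}$. Cauchy--Schwarz finishes the proof.
\end{proof}

\subsubsection{Derivation of Evidence}
We first show that $\E[\lik;\mG^c]=o(Z_0)$. By \eqref{eq:rare} and \eqref{eq:B}, for a large constant $M$ it suffices to show that
\[
\mC\cap\mD\cap\{R\le B\}\cap\{Y^T(V+T)^{-1}Y\le MP\}\subset\mG.
\]
On the left event $\|S\|\le|\psi|B$. Choose $r>0$ with $|\psi|Br^2\le1/8$, and let $\mathcal I=\{1\le\mu\le P:|u_\mu|\le r\}$. Case (i) of Proposition \ref{prop:couple} applies to these inputs. As in \eqref{eq:close}, the corresponding principal submatrices satisfy
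\[
V_{\mathcal I}+T\preceq2V_{\mathcal I}^\circ\preceq2B\diag(\kappa)K_{\mathcal I}\diag(\kappa).
\]
Also $Y_{\mathcal I}^T(V_{\mathcal I}+T)^{-1}Y_{\mathcal I}\le Y^T(V+T)^{-1}Y$. So there is $\theta$ with $|\theta|^2\le2BMP$ and $\theta\cdot u_\mu=y_\mu/\kappa_\mu$ for $\mu\in\mathcal I$. Lemma \ref{lem:rigid}(a) gives $\sup_u|u^TSu|=o(1)$, where the supremum is over the support of the features. This proves the inclusion.

Next we bound $\E[\mW;\mG]$ from above. By \eqref{eq:W} and \eqref{eq:B}, the part of $\mG$ where $R>B$ or $|\Theta|^2>4BP$ contributes at most $2e^{-P}$. On the rest of $\mG$, Lemma \ref{lem:rigid}(a) applies to $\Theta$ and gives
\begin{equation}\label{eq:upper}
\sup_u|u^TSu|=o(1),\qquad \mW\le\exp\big[o(P)-|\Theta|^2/(2B)\big].
\end{equation}

For the lower bound, intersect the event of Proposition \ref{prop:ball} with $\mD$. Its probability is still at least $e^{-o(P)}$. On it every fixed entry of $S$ tends to zero, so $\max_\mu|\zeta_\mu|=o(1)$ by \eqref{eq:compact}, and $\mG$ occurs. Lemma \ref{lem:compress} gives $\sum_{\mu\ge1}\zeta_\mu^2=o(\rho P)$. Hence
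\[
|\Theta|\le|\theta_*|+C\Big(\rho^{-1}\sum_{\mu\ge1}\zeta_\mu^2\Big)^{1/2}=o(\sqrt P),
\]
and $\mW\ge e^{-o(P)}$. Thus $\log\E[\mW;\mG]=o(P)$, and Proposition \ref{prop:reduce}(a) gives the evidence formula.

\subsubsection{Derivation of Posterior}
These bounds show that $R\le B$ and \eqref{eq:upper} hold with $\Prob^\circ$-probability tending to one, and that $|\Theta|^2=o_p(P)$. So Proposition \ref{prop:reduce}(b) applies, uniformly over test inputs in the support, and $\kappa_0=1+o_p(1)$.

The test input is independent of $(\Theta,S)$. Lemma \ref{lem:rigid}(b) therefore gives $\kappa_0\,\Theta\cdot u_0=\theta_*\cdot u_0+o_p(\sqrt\rho)$. Since $|u_\perp|^2\ge c\rho$ with probability tending to one, \eqref{eq:pred} becomes
\[
f(x_0)=\theta_*\cdot u_0+|u_\perp|\big(e^{-\lambda/2}g+o_p(1)\big),
\]
where $g$ is standard Gaussian given $u_0$. For the last claim of the theorem, Lemma \ref{lem:rigid}(b) with $\theta=\theta^\circ$ and $\Gamma=0$ gives $(\theta_*-\theta^\circ)\cdot u_0=o_p(\sqrt\rho)$. \qed

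\subsection{Derivation of Corollary \ref{cor:cross}}
By Lemma \ref{lem:spec} and \eqref{eq:M}, $\Lambda\asymp\tau P^\alpha\asymp\lambda/\rho$ and $\|\mM\|\le C\Lambda$. The quantity $\langle\Gamma,\mM\Gamma\rangle/\tau$ is the squared norm of the minimal interpolant of the values $y_\mu u_\mu^T\Gamma u_\mu$. Lemma \ref{lem:rigid}(c) therefore shows that
\begin{equation}\label{eq:impl}
\|\Gamma\|\le C\ \text{ and }\ \langle\Gamma,\mM\Gamma\rangle=o(\Lambda)\qquad\Longrightarrow\qquad\langle\hS,\Gamma\rangle\to0.
\end{equation}
Since $\langle\hS,\hS\rangle\ge\hS_{11}^2\ge c$, it follows that $\langle\hS,\mM\hS\rangle\asymp\Lambda$. Hence
\[
\tr\hS^2-\tr(\hS\Sigma_b)=\big\langle\hS,c_\psi\mM(I+c_\psi\mM)^{-1}\hS\big\rangle\asymp\min\{\Lambda,1\}.
\]
For $0<\vartheta\le1$ put $\Gamma_\vartheta=(I+c_\psi\vartheta\mM)^{-1}\hS$. Then $\|\Gamma_\vartheta\|_F\le C$ and $\langle\Gamma_\vartheta,\mM\Gamma_\vartheta\rangle\le C/\vartheta$. By \eqref{eq:impl}, $\langle\hS,\Gamma_\vartheta\rangle\to0$ whenever $\vartheta\Lambda\to\infty$. The case $\vartheta=1$ is the claim about $\tr(\hS\Sigma_b)$.

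To prove \eqref{eq:resum}, pass to subsequences. If $\Lambda$ is bounded, Theorem \ref{thm:resum} applies. If $\lambda\ge c$, Theorem \ref{thm:fixed} applies. In the remaining case $\lambda\to0$ and $\Lambda\to\infty$. The argument of \S\ref{sec:small} holds up to \eqref{eq:outside}, and we must show that $\log\E[\mW;\mG]=o(\lambda P)$.

Fix $\Lambda'>0$ and let $\vartheta=\Lambda'/\Lambda$. Multiplying the exponent in \eqref{eq:W} by $\vartheta$ increases $\mW$, and $\|\vartheta K^{-1}\|=O(1/\lambda)$. The upper bound of \S\ref{sec:small}, with $\vartheta A$ in place of $A$, gives
\[
\log\E[\mW;\mG]\le\tfrac12c_\psi\lambda P\langle\hS,\Gamma_\vartheta\rangle+o(\lambda P).
\]
Letting $\Lambda'\to\infty$ gives the upper bound $o(\lambda P)$.

By Lemma \ref{lem:wish}(d), with prior probability at least $1/2$ the event $\mG$ occurs and $\sum_{\mu\ge1}\zeta_\mu^2\le C\lambda$. Then $\sum_{\mu\ge1}|\zeta_\mu|\le C\sqrt{\lambda P}$ and $|\Theta|^2\le2|\theta_*|^2+C\lambda/\rho$. Both are $o(\lambda P)$, because $\rho P\to\infty$ when $\alpha<2$. This gives the lower bound. \qed

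\appendix
\section{Reference Estimates for Power Law Data}\label{app}
This appendix concerns only the data of Definition \ref{def:power}. Each lemma holds with probability tending to one.

\begin{lemma}\label{lem:spec}
We have $\rho\asymp P^{1-\alpha}$, $\tr K^{-1}\asymp P^\alpha$, $\hS\preceq C\Sigma$, $\hS_{11}\ge c$ and $|u_\perp|^2\ge c\rho$.
\end{lemma}
\begin{proof}
Let $\Xi$ be the $N_0\times P$ matrix with columns $\xi_\mu$. Its entries are iid, centered and bounded, and $(1+c)P\le N_0\le CP$. So all its singular values have order $\sqrt P$ \cite{RV09,Ver18}. This gives $\hS\preceq C\Sigma$ and $K=\Xi^T\Sigma\Xi\succeq cP^{1-\alpha}I$.

On the kernel of the first $\lfloor P/2\rfloor$ rows of $\Xi$, the quadratic form of $K$ is at most $CP^{1-\alpha}$. So at least half of the eigenvalues of $K$ have order $P^{1-\alpha}$. The quantity $|u_\perp|^2$ is at least the least eigenvalue of the Gram matrix of all $P+1$ points, to which the same lower bound applies. The bound on $\hS_{11}$ is the law of large numbers.
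\end{proof}

For a function of $u$, let $\|\cdot\|_*$ be the sum of its empirical and population $L^2$ norms. Let $\theta_{>m}$ be $\theta$ with its first $m$ coordinates set to zero, and recall $n,J$ from \eqref{eq:J}.

\begin{lemma}\label{lem:compress}
Uniformly in $m$, $\theta$ and symmetric $\Gamma$,
\[
\|\theta_{>m}\cdot u\|_*\le Cm^{-\alpha/2}|\theta|,\qquad \|u^T(\Gamma-\Gamma_J)u\|_*\le o(\sqrt\rho)\,\|\Gamma\|.
\]
\end{lemma}
\begin{proof}
The first bound follows from $\hS\preceq C\Sigma$. For the second, let $\|\Gamma\|\le1$. The diagonal terms outside $J$ sum to at most $Cn^{1-\alpha}$ in absolute value. This is $o(\sqrt\rho)$, since $n\gg\sqrt P$.

Group the pairs $i<j$ outside $J$ into $O(\log^2P)$ blocks with $i\in[2^k,2^{k+1})$ and $j\in[2^l,2^{l+1})$. For one block put $t=2^{k+l}\in[n/4,N_0^2]$. The rows of $\Gamma$ have norm at most one and $2^k\le\sqrt t$. So the coefficients $\sqrt{\sigma_i\sigma_j}\,\Gamma_{ij}$ in the block have sum of squares at most $Ct^{1/2-\alpha}$.

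The vector $(\xi_i\xi_j)$ indexed by the block is isotropic and has squared length at most $Ct$. By the matrix Chernoff bound \cite{Tro12}, its empirical second moment matrix has norm at most $C(1+t\log P/P)$ with probability $1-O(P^{-1})$. The squared $*$-norm of the block is therefore at most
\[
Ct^{1/2-\alpha}(1+t\log P/P)\le C(n^{1/2-\alpha}+P^{2-2\alpha})\log P.
\]
Since $n^{1/2-\alpha}\asymp P^{1-\alpha-1/(4\alpha)}$, this is smaller than $\rho$ by a power of $P$. Sum over the blocks.
\end{proof}

Below, $\sup_u$ runs over the support of the features. Since $|u_{>k}|^2\le Ck^{1-\alpha}$ there,
\begin{equation}\label{eq:compact}
\|\Gamma\|\le C\ \text{ and }\ \Gamma_{ij}\to0\text{ for each fixed }(i,j)\qquad\Longrightarrow\qquad\sup_u|u^T\Gamma u|\to0.
\end{equation}
The next lemma says that a nonconstant rescaling of the labels cannot be interpolated by a vector of moderate norm. Its event does not depend on $(\theta,\Gamma)$, so its conclusions are uniform.

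\begin{lemma}\label{lem:rigid}
Let $\theta$ and symmetric $\Gamma$ be arbitrary sequences indexed by $P$, with $\|\Gamma\|\le B'$ for a constant $B'$. Write $z(u)=u^T\Gamma u$.
\begin{itemize}
\item[(a)] Fix $r>0$ with $B'r^2\le1/8$. If $|\theta|^2=O(P)$ and $\theta\cdot u_\mu=y_\mu\sqrt{1-2z(u_\mu)}$ for all training points with $|u_\mu|\le r$, then $\sup_u|z(u)|\to0$.
\item[(b)] Suppose $|\theta|^2=o(P)$ and $\sup_u|z(u)|\le1/4$. If the function $\theta\cdot u-(\theta_*\cdot u)\sqrt{1-2z(u)}$ has empirical mean square $o(\rho)$, then it is $o_p(\sqrt\rho)$ at a fresh input.
\item[(c)] If $|\theta|^2=o(P^\alpha)$ and $\theta\cdot u_\mu=y_\mu z(u_\mu)$ for all training points, then $\sup_u|z(u)|\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Transfer from sample to population.} Fix a semialgebraic set $\Omega\subset\R^6$. Consider the sets
\[
\{u:(\theta_1\cdot u,\ \theta_2\cdot u,\ u^T\Gamma_1u,\ |u|^2,\ t,\ r)\in\Omega\},
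\]
where $\theta_1,\theta_2$ are supported on the first $m$ coordinates, $\Gamma_1$ is supported on $J$, and $t,r\in\R$. Membership is decided by boundedly many polynomial inequalities of bounded degree in the parameters. Such a class has VC dimension at most a constant times the number of parameters \cite{GJ95}. By the VC uniform law of large numbers \cite{Ver18} and the bounded differences inequality, empirical and population probabilities of these sets differ by at most
\[
C\sqrt{(m+|J|+\log P)/P},
\]
simultaneously for all $m\le P$. This tends to zero if $m=o(P)$. We use it for finitely many $\Omega$.

\emph{Truncation.} Choose $m=o(P)$ so that $m^{-\alpha}(|\theta|^2+|\theta_*|^2)$ is $o(1)$ in cases (a) and (c), and $o(\rho)$ in case (b). Let $p'$ and $y'$ be the linear forms $\theta\cdot u$ and $\theta_*\cdot u$ restricted to the first $m$ coordinates, and let $z'=u^T\Gamma_Ju$. By Lemma \ref{lem:compress} and Markov's inequality, the three truncation errors are $o(1)$, or $o(\sqrt\rho)$ in case (b), outside a set of empirical and population measure $o(1)$.

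Since the labels are bounded, the transfer step gives $|y'|\le C$ with population probability $1-o(1)$. Since $|Y|^2\ge cP$ and $\hS\preceq C\Sigma$, the population second moment of $y'$ is at least $c$.

\emph{Case (b).} For all but $o(P)$ training points, $|z'|\le1/3$ and $|p'-y'\sqrt{1-2z'}|=o(\sqrt\rho)$. Transfer this to the population and undo the truncation.

\emph{Cases (a) and (c).} The event $|u|\le r$ has population probability at least $c$. Indeed, $0$ lies in the support of each $\xi_j$, and $|u_{>k}|$ is uniformly small for large $k$. So in case (a), transfer shows that the quartic polynomial $q=p'^2-y'^2(1-2z')$ is $o(1)$ on a set of population probability at least $c$. In case (c) the same holds for the cubic $q=p'-y'z'$.

For a polynomial of degree at most $d$ under a log-concave law, the Carbery--Wright inequality \cite{CW01} bounds the probability of $\{|q|\le\epsilon\|q\|_{L^2}\}$ by $Cd\epsilon^{1/d}$. Hence $\|q\|_{L^2}\to0$.

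Write $[\,\cdot\,]$ for the Euclidean norm of the coefficients of a polynomial in $\xi$. Expand $q$ in products of the orthonormal polynomials of $\xi_1$. In the top total degree, its coefficients are those of the corresponding monomials, times constants bounded away from zero. So $[y'^2z']\to0$ in case (a), and $[y'z']\to0$ in case (c).

For homogeneous polynomials, Bombieri's inequality \cite{BBEM90} gives $[q_1q_2]\ge c[q_1][q_2]$, with $c$ depending only on the degrees. Since $[y']\ge c$, we conclude that $[z']\to0$. Each fixed pair $(i,j)$ lies in $J$ for large $P$, so $\Gamma_{ij}\to0$. Now apply \eqref{eq:compact}.
\end{proof}

\begin{thebibliography}{BBEM90}
\bibitem[B+26]{Bag26} P. Baglioni, C. Keup, V. Zimbardo, R. Pacelli, A. Vezzani, R. Burioni and P. Rotondo. Kernel renormalization in Bayesian deep neural networks: the equivalent Wishart ansatz in the proportional regime. arXiv:2605.29684, 2026.
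\bibitem[BBEM90]{BBEM90} B. Beauzamy, E. Bombieri, P. Enflo and H. Montgomery. Products of polynomials in many variables. \emph{J. Number Theory} 36, 1990.
\bibitem[BLL74]{BLL74} H. Brascamp, E. Lieb and J. Luttinger. A general rearrangement inequality for multiple integrals. \emph{J. Funct. Anal.} 17, 1974.
\bibitem[BLR24]{BLR24} F. Bassetti, L. Ladelli and P. Rotondo. Proportional infinite-width infinite-depth limit for deep linear neural networks. Preprint, 2024.
\bibitem[CW01]{CW01} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem[GJ95]{GJ95} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem[HJ26]{HJ26} B. Hanin and T. Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860, 2026.
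\bibitem[HN20]{HN20} B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376, 2020.
\bibitem[HP24]{HP24} X. Hu and G. Paouris. Small ball probabilities for simple random tensors. arXiv:2403.20192, 2024.
\bibitem[HZ23]{HZ23} B. Hanin and A. Zlokapa. Bayesian interpolation with deep linear networks. \emph{Proc. Natl. Acad. Sci.} 120, 2023.
\bibitem[HZ24]{HZ24} B. Hanin and A. Zlokapa. Bayesian inference with deep weakly nonlinear networks. arXiv:2405.16630, 2024.
\bibitem[HZ26]{HZ26} B. Hanin and A. Zlokapa. Gibbs measures from deep shaped multilayer perceptrons. \emph{Phys. Rev. Lett.} 136, 067301, 2026.
\bibitem[Kan77]{Kan77} M. Kanter. Unimodality and dominance for symmetric random vectors. \emph{Trans. Amer. Math. Soc.} 229, 1977.
\bibitem[LDNR26]{LDNR26} M. Li, J. de Dios Pont, M. Nica and D. Roy. Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product. arXiv:2606.30831, 2026.
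\bibitem[LNR22]{LNR22} M. Li, M. Nica and D. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. arXiv:2206.02768, 2022.
\bibitem[LPP15]{LPP16} G. Livshyts, G. Paouris and P. Pivovarov. On sharp bounds for marginal densities of product measures. arXiv:1507.07949, 2015.
\bibitem[LS21]{LS21} Q. Li and H. Sompolinsky. Statistical mechanics of deep linear neural networks: the backpropagating kernel renormalization. \emph{Phys. Rev. X} 11, 2021.
\bibitem[Nea96]{Neal} R. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.
\bibitem[PTZ26]{PTZ26} K. Papagiannouli, D. Trevisan and G. P. Zitto. Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925, 2026.
\bibitem[RV09]{RV09} M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.} 62, 2009.
\bibitem[Tro12]{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
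\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
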